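# SMALL STEPS REACH THE BOTTOM EDGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman[1997] showed that exponential reweighting drives the largest edge to its minimum φ\* when the step sizes tend to zero and have infinite sum. For a constant step Δ, his bound and later ones leave a bias of order Δ. We show that on any given training set of N instances the bias is exactly zero once Δ is small enough, and that the excess after k steps is O(1/k). The selected classifiers need only have weighted error at most φ\*. If φ\*<1/2, the same holds for Adaboost with a small enough shrinkage factor.

We then find how small a constant step must be when the classifier of least weighted error is selected. For large N, the worst bias is zero if Δ≤N^{-3N}, and lies between Δ/160 and Δ/8 if N^{-N/65}≤Δ≤1. For this selection rule we also find the exact order of convergence of Breiman's arc-u1 on the worst fixed training set, for every step sequence he allows.

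## 1. Introduction

### 1.1 Background

The edge of a combined classifier at an instance is the fraction of the vote cast for wrong classes. Its maximum over the training set is called top, and the least possible value of top is the bottom edge φ\*. For two classes, minimizing top is the same as maximizing the minimum margin.

Breiman[1997] proved that his algorithm arc-u1 reaches φ\* in the limit. It needs steps that shrink to zero, and he expected that this might make it slow. He added that a constant step Δ comes within O(Δ) of φ\*. This suggests a trade between speed and accuracy. We determine when that trade is real.

### 1.2 Examples: Step Rules

Let H be an ensemble of classifiers with error sets e_1,…,e_M in a training set X of N instances. All votes start at zero. Step k selects a classifier m_k and adds Δ_k≥0 to its vote. Put

$$L_k(x)=\sum_{j\le k}\Delta_j I(x\in e_{m_j}),\qquad S_k=\sum_{j\le k}\Delta_j,\qquad \mathrm{top}_k=\max_x L_k(x)/S_k .$$

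Let Q_k be the probability on X proportional to exp(L_k). The weighted error at step k is ε_k=Q_{k-1}(e_{m_k}). Write logit(z)=log(z/(1−z)). We consider four rules.

*Example 1. Constant steps.* Δ_k=Δ. This is also called ε-boosting.

*Example 2. Adaboost with shrinkage ν∈(0,1].* Δ_k=−ν logit(ε_k). For this rule we assume φ\*<1/2.

*Example 3. Arc-ex with target φ∈(φ\*,1).* Δ_k=logit(φ)−logit(ε_k). Breiman's Theorem 5.1 gives limsup top_k≤φ.

*Example 4. Arc-u1.* The steps are positive and fixed in advance, with Δ_k→0 and S_k→∞.

### 1.3 The Known Bounds

If ε_k≤φ\* at every step, the multiplicative weights analysis gives

$$\mathrm{top}_k-\phi^*\le\frac{\log N+\frac18\sum_{j\le k}\Delta_j^2}{S_k}.\tag{1.1}$$

See Freund and Schapire[1999], and Freund, Grigas and Mazumder[2013] for general steps. With constant steps the right side tends to Δ/8. No choice of steps makes it smaller than order k^{-1/2}.

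Rosset, Zhu and Hastie[2004] and Zhang and Yu[2005] connect small steps with maximum margins as the step size tends to zero. Telgarsky[2013] gives margin guarantees for shrinkage that approach the optimum as ν→0. Rätsch and Warmuth[2005] adapt the target in Example 3 to reach a precision set in advance. Each of these guarantees leaves a gap when the parameter is held fixed.

Rudin, Daubechies and Schapire[2004] found particular ensembles on which unshrunk Adaboost attains φ\*, and others on which it does not. Rates of order 1/k are known for other methods, such as that of Nemirovski[2004], which revise all M votes at every step.

### 1.4 Our Study

Section 3 shows that, for a fixed ensemble and small enough steps, the sum of squares in (1.1) can be replaced by a constant. So Examples 1–3 reach φ\* itself at rate 1/k with a fixed parameter.

The later sections assume that a classifier of least weighted error is selected. Section 4 shows that Δ≤N^{-3N} is small enough for every ensemble on N≥4 instances. Section 5 shows that for arc-u1 the product S_k(top_k−φ\*) has a finite limit, which is positive in a four-point example. Section 6 constructs ensembles on which a constant step as small as N^{-N/65} has bias at least Δ/160, for large N. Thus the critical step size is N^{-Θ(N)}, and above this scale the bias in (1.1) is sharp within a factor of 20.

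## 2. Framework and Overshoot

By Breiman's Theorem 2.2,

$$\phi^*=\max_R\min_m R(e_m),$$

where R ranges over the probabilities on X. Let F be the polytope of maximizing R. We exclude the trivial cases φ\*=0 and φ\*=1. Then N≥2 and no error set is empty.

**Definition 2.1.** *Selection is* exact *if m_k always minimizes Q_{k-1}(e_m), with ties broken in any way. It is* adequate *if ε_k≤φ\* always.*

Exact selection is adequate. Let ε′_k=Q_k(e_{m_k}) be the error of the selected classifier after reweighting. Under adequate selection 0<ε_k<1, and

$$\mathrm{logit}(\varepsilon'_k)=\mathrm{logit}(\varepsilon_k)+\Delta_k .$$

**Definition 2.2.** *The* overshoot *at step k is ω_k=logit(ε′_k)−logit(φ\*).*

The slope of logit is at least 4. So for δ>0, ω_k≤δ implies ε′_k≤φ\*+δ/4. Under adequate selection ω_k≤Δ_k. Moreover, each of Examples 1–3 then has a number δ>0, which we call its *grain*, such that

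$$\omega_k\le\delta\le\Delta_k\quad\text{for all }k.\tag{2.1}$$

The grains are Δ, −ν logit(φ\*) and logit(φ)−logit(φ\*) respectively. For Example 2 this follows from logit(ε′_k)=(1−ν)logit(ε_k).

Fix a level φ. Except in Theorem 3.1, the level will be φ\*. Define

$$u_k=L_k-\phi S_k,\qquad \Psi_k=\log\sum_x e^{u_k(x)} .$$

Then Ψ_0=log N and

$$S_k(\mathrm{top}_k-\phi)=\max_x u_k(x)=\Psi_k+\log\max_xQ_k(x)\le\Psi_k.\tag{2.2}$$

Hoeffding's lemma gives the inequality behind (1.1):

$$\Psi_k-\Psi_{k-1}\le\Delta_k(\varepsilon_k-\phi)+\Delta_k^2/8.\tag{2.3}$$

Write (R,u) for the mean of u under R, Ent for entropy and KL for relative entropy. For every probability R,

$$\Psi_k=(R,u_k)+\mathrm{Ent}(R)+\mathrm{KL}(R\|Q_k),\tag{2.4}$$

$$(R,u_k)-(R,u_{k-1})=\Delta_k\,(R(e_{m_k})-\phi).\tag{2.5}$$

We also use Pinsker's inequality, |R(e)−Q(e)|≤(KL(R‖Q)/2)^{1/2} for all e⊂X.

## 3. Small Overshoot Leaves No Bias

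### 3.1 A Boundedness Theorem

The first result puts no other condition on how the classifiers or the non-negative steps are chosen.

**Theorem 3.1.** *Given H, a level φ and η>0, there is a τ>0 with the following property. If ε′_k≤φ+τ for all k>k_0, then Ψ_k≤Ψ_{k_0}+η for all k≥k_0.*

proof: For each probability R, let r(R) be the smallest positive number among the R(e_m)−φ, or 1 if none is positive. The set

$$U_R=\{Q:\ \mathrm{KL}(R\|Q)<\min(\eta,\ r(R)^2/2)\}$$

contains R. It is open in the closed simplex, since KL(R‖·) is continuous with values in [0,∞]. Choose finitely many of these sets that cover the simplex, and let τ be half the smallest of the corresponding r(R).

Fix k, and let T maximize Ψ_t over k_0≤t≤k. Take R from the finite cover with Q_T∈U_R, and put r=r(R). We show by backward induction that

$$(R,u_t)\ge(R,u_T)\qquad\text{for }k_0\le t\le T.\tag{3.1}$$

Suppose (3.1) holds at some t>k_0. Since Ψ_t≤Ψ_T, identity (2.4) gives

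$$\mathrm{KL}(R\|Q_t)\le \mathrm{KL}(R\|Q_T)<r^2/2 .$$

By Pinsker's inequality, R(e_{m_t})<ε′_t+r/2≤φ+r. The definition of r then forces R(e_{m_t})≤φ. By (2.5), (3.1) holds at t−1.

Now use (3.1) at k_0, and (2.4) twice:

$$\Psi_k\le\Psi_T\le(R,u_{k_0})+\mathrm{Ent}(R)+\eta\le\Psi_{k_0}+\eta.\qquad∎$$

Comment: This is an exponential counterpart of the perceptron cycling theorem (Block and Levin[1970]). That theorem is the source of the 1/k rate in herding (Gelfand et al.[2010]). It is not used in the proof.

### 3.2 Convergence

**Corollary 3.2.** *Assume adequate selection.*

*i) There is a δ_0>0, depending only on H, such that Examples 1–3 with grain δ≤δ_0 satisfy*

$$\mathrm{top}_k-\phi^*\le\frac{1+\log N}{\delta k}\qquad\text{for all }k\ge 1.$$

*ii) Arc-u1 satisfies top_k−φ\*=O(1/S_k), with a constant depending on H and the step sequence.*

proof: Apply Theorem 3.1 with φ=φ\* and η=1, and put δ_0=4τ. For i), take k_0=0 and use (2.1) and (2.2). For ii), take k_0 so that Δ_k≤δ_0 for k>k_0, and bound Ψ_{k_0} by (2.3). ∎

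Comments: i) Arc-ex with a target slightly above φ\* therefore passes its target and goes on to φ\*.

ii) Small constant steps also suffice for the logistic loss f(z)=log(1+e^z) when φ\*<1/2. Suppose each selected classifier has error at most φ\* under weights proportional to f′(z_k), where z_k=L_k−S_k/2. We have f″≤f′ and f′(z+t)≤e^{|t|}f′(z). So the next step lowers Σ_x f(z_k(x)) by at least

$$\Delta\left(\tfrac12-\phi^*-\Delta e^{\Delta/2}/8\right)\sum_x f'(z_k(x)).$$

For small Δ this forces z_k(x)→−∞ for every x. The normalized logistic weights then differ from Q_k by o(1), so ε′_k≤φ\*+Δ/4+o(1). If also Δ<4τ, Theorem 3.1 gives top_k−φ\*=O(1/k).

## 4. How Small is Small Enough

The compactness argument gives no value for δ_0. For exact selection a different argument gives one.

### 4.1 The Resolution of an Ensemble

Call a probability v *basic* if it is the unique solution of Σ_x v(x)=1 together with some of the equations v(x)=0 and v(e_m)=φ\*. There are finitely many basic probabilities.

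**Definition 4.1.** *Let γ be the smallest non-zero value of |v(e_m)−φ\*| over all m and all basic v, or 1 if there is none. The* resolution *of H is λ=γ/N.*

Note that λ≤1/2. Call m *tight* if R(e_m)=φ\* for every R∈F. Part ii) of the next lemma is an error bound of the kind introduced by Hoffman[1952].

**Lemma 4.2.** *i) There is an R°∈F with R°(e_m)≥φ\*+λ for every m that is not tight.*

*ii) If min_m Q(e_m)=φ\*−s with s<λ, then some R∈F has KL(R‖Q)≤−log(1−s/λ).*

*iii) If N≥4, then λ³/4≥N^{-3N}.*

proof: i) The vertices of F are basic. Choose at most N of them that span its affine hull, and let R° be their average. If m is not tight, one of the chosen vertices has v(e_m)>φ\*, hence v(e_m)≥φ\*+γ. The others have v(e_m)≥φ\*.

ii) Consider the probabilities R with R(e_m)≤φ\* whenever Q(e_m)<φ\*, and R(e_m)≥φ\* for all other m. They form a polytope which contains Q and has basic vertices. By Carathéodory's theorem, Q=Σp_iv_i is a convex combination of at most N of these vertices.

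If v_i∉F, then v_i(e_m)≤φ\*−γ for some m. This m is of the first kind, so every vertex has v(e_m)≤φ\*. Therefore s≥φ\*−Q(e_m)≥p_iγ. The vertices outside F thus carry total weight at most Ns/γ=s/λ. Remove them and renormalize. The result is an R∈F with R(x)≤Q(x)/(1−s/λ) for all x, which gives the bound.

iii) By Hadamard's bound, a 0-1 determinant of order n is at most D_n=2^{-n}(n+1)^{(n+1)/2} in absolute value. The number φ\* is the last coordinate of a vertex of

$$\{(R,\phi):\ R\text{ a probability},\ R(e_m)\ge\phi\text{ for all }m\}.$$

This vertex solves N+1 independent equations with integer right sides. Their matrix is 0-1 after the last column is negated. So φ\* is rational, with denominator q≤D_{N+1}.

A basic v solves N independent equations with a 0-1 matrix Z and right sides in {0,1,φ\*}. By Cramer's rule, v(e_m)−φ\* is an integer multiple of 1/(q det Z). Hence

$$1/\lambda\le ND_ND_{N+1}\le N^N\cdot e^{3/2}N(N+2)^{3/2}\,2^{-2N-1}.$$

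The factor after N^N is less than 0.52 at N=4 and decreases from there. Since 4(0.52)³<1, the claim follows. ∎

### 4.2 Convergence

Split Ψ_k into two parts:

$$\Phi_k=\max_{R\in F}\,[(R,u_k)+\mathrm{Ent}(R)],\qquad G_k=\Psi_k-\Phi_k .$$

Let R_k be the maximizer. By (2.4),

$$G_k=\mathrm{KL}(R_k\|Q_k)=\min_{R\in F}\mathrm{KL}(R\|Q_k).$$

By (2.5), (R,u_k) is non-negative and non-decreasing in k for each R∈F. So Φ_k is non-decreasing.

Fix 0<δ≤λ³/4, and call step k *close* if ε_k>φ\*−δ/4.

**Lemma 4.3.** *Assume exact selection and ω_k≤δ. If step k is not close, it increases neither Ψ nor G. If it is close, then G_k≤δ/(2λ).*

proof: Let

$$D(\varepsilon)=\phi^*\log\frac{\phi^*}{\varepsilon}+(1-\phi^*)\log\frac{1-\phi^*}{1-\varepsilon}.$$

Substituting Δ_k=logit(ε′_k)−logit(ε_k) gives

$$\Psi_k-\Psi_{k-1}=\log(1-\varepsilon_k+\varepsilon_ke^{\Delta_k})-\phi^*\Delta_k=D(\varepsilon'_k)-D(\varepsilon_k).$$

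As a function of logit(ε), D has first derivative ε−φ\* and second derivative at most 1/4. It vanishes at ε=φ\*. If ε′_k≤φ\*, the difference above is therefore at most zero. Otherwise, by Pinsker's inequality, it is at most δ²/8−2(φ\*−ε_k)². Since Φ does not decrease, the first claim follows.

At a close step, exact selection lets us apply Lemma 4.2 ii) to Q_{k-1}. Therefore

$$G_k\le G_{k-1}+\frac{\delta^2}{8}\le-\log\Big(1-\frac{\delta}{4\lambda}\Big)+\frac{\delta^2}8\le\frac{\delta}{3\lambda}+\frac{\delta^2}8\le\frac{\delta}{2\lambda}.\qquad∎$$

**Theorem 4.4.** *Assume exact selection and ω_k≤λ³/4 for all k. Then Ψ_k≤2 log N for all k. In particular, for N≥4 and every H, Examples 1–3 with exact selection and grain δ≤N^{-3N} satisfy*

$$\mathrm{top}_k-\phi^*\le\frac{2\log N}{\delta k}\qquad\text{for all }k\ge 1.$$

proof: For the first statement take δ=λ³/4. Before the first close step, Ψ_k≤log N. If there is no close step we are done, so let j be the first. By Lemma 4.3, G_k≤λ²/8 for all k≥j.

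Let k≥j. Using R_k as a candidate in the definition of Φ_{k-1} gives

$$\Phi_k-\Phi_{k-1}\le\Delta_k\,(R_k(e_{m_k})-\phi^*).$$

If m_k is tight, the right side is zero. If not, Pinsker's inequality and Lemma 4.2 i) give

$$R_k(e_{m_k})-\phi^*\le\frac\delta4+\sqrt{G_k/2}\le\frac{\lambda}{64}+\frac\lambda4\le\frac{R^\circ(e_{m_k})-\phi^*}{3}.$$

In both cases Φ_k−Φ_{k-1}≤(R°,u_k−u_{k-1})/3. Summing from step j,

$$\Phi_k-\Phi_{j-1}\le(R^\circ,u_k)/3\le\Phi_k/3 .$$

Since Φ_{j-1}≤log N, we get Φ_k≤(3/2)log N. Adding G_k≤1/32 gives Ψ_k≤2 log N. The second statement follows from (2.1), (2.2) and Lemma 4.2 iii). ∎

Comment: The proof shows what (1.1) overcounts. That bound charges Δ_k²/8 for every step. But a step on a tight classifier changes only G, and G cannot accumulate. Lasting loss comes from the other classifiers, and their total vote is at most (R°,u_k)/λ≤2 log N/λ.

## 5. The Rate of Arc-u1

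**Theorem 5.1.** *Run arc-u1 with exact selection. Then Q_k converges to some Q_∞∈F, and S_k(top_k−φ\*) converges to a finite limit*

$$\kappa\ \ge\ \mathrm{Ent}(Q_\infty)+\log\max_xQ_\infty(x).$$

*Equality holds if every classifier is tight. The right side is positive unless Q_∞ is uniform on its support.*

proof: Fix 0<δ≤λ³/4. From some step on, ω_k≤Δ_k≤δ. If no later step were close, then by (2.3) each would lower Ψ by at least δΔ_k/8. This is impossible, because S_k→∞ and Ψ_k≥0 by (2.2). So a close step occurs, and after it G_k≤δ/(2λ) by Lemma 4.3. Since δ is arbitrary, G_k→0.

By Theorem 3.1, Ψ_k is bounded. For R∈F, the numbers (R,u_k) are non-decreasing and at most Ψ_k. They converge at each vertex of F, hence uniformly on F, to an affine function ℓ(R)≥0. If every classifier is tight, then ℓ=0.

Since ℓ+Ent is continuous and strictly concave, R_k converges to its unique maximizer Q_∞ on F. Also Φ_k→ℓ(Q_∞)+Ent(Q_∞). Because G_k→0, we have Q_k→Q_∞, and Ψ_k has the same limit as Φ_k. Now (2.2) gives

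$$\kappa=\ell(Q_\infty)+\mathrm{Ent}(Q_\infty)+\log\max_xQ_\infty(x).$$

The last two terms add up to the mean of log(max Q_∞/Q_∞(x)) under Q_∞. This proves the final claim. ∎

*A four-point example.* Take the error sets {1}, {2,3}, {2,4}, {3,4}. If all four have R-probability at least φ, then R(1)≥φ and 2(1−R(1))≥3φ. It follows that φ\*=2/5 and that F is the single point (2/5,1/5,1/5,1/5). Every classifier is tight. So for every arc-u1 step sequence,

$$\mathrm{top}_k-\phi^*\sim\frac{3\log2}{5S_k}.$$

Comment: Since S_k=o(k), no arc-u1 sequence achieves O(1/k) on this example. Every slower rate is achieved. Given positive numbers a_k→∞, take Δ_k=max(1/k, sup_{j≥k}1/a_j). Then S_k≥kΔ_k≥k/a_k, so this one sequence gives O(a_k/k) on every fixed ensemble. In contrast, the choice Δ_k=k^{-1/2} suggested by (1.1) gives only order k^{-1/2} on the example.

## 6. Steps That Miss the Bottom Edge

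With a constant step, the ratio of any two weights is an integer power of e^Δ. We construct an ensemble in which the classifiers needed for the optimum can be selected only when a certain ratio lies strictly between 1 and e^Δ. The main task is to do this with few instances.

### 6.1 Small Games with a Prescribed Value

A *game* is a finite list of linear forms with coefficients in {−1,0,1}. Its *value* is the maximum, over probability vectors, of the smallest form.

**Lemma 6.1.** *Let d≥3, n=2^d−1 and K=2^{d-1}. For every θ∈[K^{-n},1] there is a game in at most 4n variables whose value lies in [θ/3,θ).*

proof: For 1≤i,l≤n, let B_{il} be the inner product modulo 2 of the binary expansions of i and l. Put C_{il}=2B_{il}−1. The matrix B is symmetric, each row has K ones, and two different rows share K/2 ones. Hence CB=KI. Each row of C has K entries equal to 1 and K−1 equal to −1.

For 0≤j<n, take the variables α_1,…,α_n, β_1,…,β_n, ζ and the forms

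$$\beta_l-(B\alpha)_l,\qquad \zeta-\beta_l+(B\alpha)_l\qquad(1\le l\le n),$$

$$\alpha_1-\zeta,\qquad \alpha_{i+1}-(C\beta)_i\qquad(1\le i\le j).$$

We claim that the value ρ_j of this game satisfies

$$\frac1{9K^{j+1}}\le\rho_j\le\frac1{K^j}.\tag{6.1}$$

For the lower bound, set ζ=2, α_1=3 and α_{i+1}=Kα_i+2 for i≤j. Set the remaining α_i to zero, and β_l=(Bα)_l+1. Every form then equals 1. By induction α_i≤4K^{i-1}−1. Since K≥4, the variables sum to

$$(K+1)\sum_i\alpha_i+n+2\le\tfrac{16}3(K+1)K^j+2K+1\le9K^{j+1}.$$

Normalizing gives the lower bound.

For the upper bound, take a probability vector at which every form is at least ρ_j>0. The entries of β−Bα lie in [0,ζ], so (Cβ)_i≥Kα_i−(K−1)ζ. Thus α_{i+1}−ζ≥K(α_i−ζ) for i≤j. Starting from α_1−ζ≥ρ_j, we get 1≥α_{j+1}≥K^jρ_j. This proves (6.1).

Next we find a game with value in [θ,9K²θ). If 1/θ<9K, use one variable and the form equal to that variable, which has value 1. Otherwise choose j with 9K^{j+1}≤1/θ<9K^{j+2}. Then 0≤j<n, and (6.1) applies.

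Finally, given a game of value ρ∈(0,1], add one variable and one form, namely the new variable minus the sum of the old ones. The new value is

$$\max_{0\le p\le1}\min(p\rho,\,1-2p)=\frac{\rho}{2+\rho}\in[\rho/3,\rho/2].$$

Repeat until the value first falls below θ. It is then at least θ/3. Since 9K²<2^{2d+2}, at most 2d+2 repetitions are needed. The number of variables is at most 2n+2d+3≤4n. ∎

Comment: Håstad[1994] and Alon and Vu[1997] showed, also using Hadamard matrices, that unit coefficients can force ratios as large as n^{cn}. The version above lets us prescribe the value within a factor of 3.

### 6.2 Constant Steps

**Theorem 6.2.** *Let n and K be as in Lemma 6.1, let N≥32n+24, and let 3K^{-n}≤Δ≤1. There is a two-class ensemble on N instances with φ\*=1/4 such that constant steps Δ with exact selection give*

$$\mathrm{top}_k\ge\phi^*+\Delta/160\qquad\text{for all }k\ge 1,$$

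*however ties are broken.*

proof: Put θ=tanh(Δ/2). Then θ≥0.45Δ≥K^{-n}. Take a game from Lemma 6.1, with variables w, forms g(w) and value ρ∈[θ/3,θ). Write |w| for the sum of its variables. Form an enlarged game with three more variables p,q,t and the forms

$$p-q-t,\qquad p+q-|w|,\qquad q-p+g(w)\ \ \text{for each }g.$$

It has two properties.

(a) *Its value is at least ρ/6.* Let w be one third of an optimal vector. Take t=0, p+q=2/3 and p−q=ρ/6.

(b) *If all variables are positive and p/q is an integer power of e^Δ, then some form is negative.* Suppose not. The first form gives p>q, hence p≥e^Δq. With the second form, this gives

$$p-q\ge\theta(p+q)\ge\theta|w|>\rho|w|\ge\min_g g(w).$$

So a form of the third kind is negative, a contradiction.

The instances are the quadruples (i,σ,σ′,j). Here i is a variable of the enlarged game, σ and σ′ are signs, and j∈{1,2} names one of two halves. There are at most 8(4n+3)≤N of them. Bring the number up to N with instances that no classifier misclassifies. These affect neither the selection, nor top, nor φ\*.

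With two classes any family of error sets can be realized. We use two kinds.

- *Good classifiers.* For each half j and sign s, one classifier errs exactly on the instances of half j with σ′=s.
- *Decoys.* For each half j, sign s and form f of the enlarged game, with coefficients f_i, one classifier errs exactly on those instances of half j for which either f_i=1, or f_i=0 and σ=s.

The four good classifiers have disjoint error sets, so φ\*≤1/4. Let R spread the vector in (a) evenly over σ, σ′ and j. Under R each good classifier has error 1/4, and each decoy has error at least (1+ρ/6)/4. Hence φ\*=1/4. Averaging the edge under R also shows that every combination of decoys has

$$\mathrm{top}\ge\frac14+\frac{\rho}{24}\ge\frac14+\frac{\theta}{72}\ge\frac14+\frac{\Delta}{160}.$$

It remains to show that only decoys are selected. Suppose this holds through step k≥0. Then Q_k does not depend on σ′. Fix a half, and let z_i be the Q_k-mass of its four instances over the variable i. Both good classifiers of this half have error |z|/2.

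The variables p and q have non-zero coefficients in every form. So the four instances over p have equal weights, as do the four over q. Therefore z_p/z_q is an integer power of e^Δ. By (b), f(z)<0 for some form f. The two decoys belonging to f and this half have average error

$$(|z|+f(z))/2<|z|/2 .$$

This applies to each half, so no good classifier is a minimizer at step k+1. ∎

Let bias(N,Δ) be the supremum of limsup_k(top_k−φ\*) over all ensembles on N instances and all runs with constant step Δ and exact selection.

**Corollary 6.3.** *For all sufficiently large N,*

$$\mathrm{bias}(N,\Delta)=0\qquad\text{if }0<\Delta\le N^{-3N},$$

$$\Delta/160\le\mathrm{bias}(N,\Delta)\le\Delta/8\qquad\text{if }N^{-N/65}\le\Delta\le1.$$

proof: The first line is Theorem 4.4, and the bound Δ/8 is (1.1). For the lower bound, take the largest n=2^d−1 with 32n+24≤N. Then n>(N−56)/64 and K>N/128. So 3K^{-n}≤N^{-N/65} for large N, and Theorem 6.2 applies. ∎

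Comment: Equivalently, as Δ→0, the smallest training set on which step Δ can fail has size of order log(1/Δ)/log log(1/Δ). Taking n=31 shows that each step size between 10^{-36} and 1 fails on some ensemble with 1016 instances.

### 6.3 Shrinkage

The steps in Example 2 vary, so the argument above does not apply. A different example shows that here too the threshold must depend on H. For ν=1, the cycle it uses appears in Rudin, Daubechies and Schapire[2004].

**Proposition 6.4.** *For each ν∈(0,1] there is an ensemble with φ\*<1/3 on which Adaboost with shrinkage ν and exact selection has top_k≥1/3 for all k.*

proof: Begin with three groups of instances and three classifiers, each erring on one group. Order the groups by increasing weight, and let g_1,g_2>0 be the logarithms of the successive ratios. The classifier erring on the lightest group is selected, with step ν(g_1+log(1+e^{g_2})). Put

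$$g_3=\nu\,(g_1+\log(1+e^{g_2}))-g_1-g_2 .$$

If g_3>0, that group becomes the heaviest and (g_1,g_2) is replaced by (g_2,g_3).

By the intermediate value theorem, 3g=ν(g+log(1+e^g)) has a solution g>0. Then (g,g) is a fixed point. The Jacobian there has characteristic polynomial z²+az+c, with a=1−νe^g/(1+e^g) and c=1−ν. Since |c|<1 and |a|<1+c, both roots lie inside the unit circle, and the fixed point is stable. The error at the fixed point is 1/(1+e^g+e^{2g})<1/3.

Take group sizes whose ratios are close enough to 1 : e^g : e^{2g}. Then all the errors ε_k are below some rational number r/s<1/3.

Now replace each instance by s copies indexed modulo s. Add s classifiers, one for each cyclic interval of r indices, erring on the copies with index in that interval. With equal votes they show that φ\*≤r/s. As long as none of them has been selected, each has error exactly r/s. So none is ever selected, and any combination of the original three classifiers has top at least 1/3. ∎

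## 7. Remarks

Vanishing steps let one sequence serve for all ensembles, and Theorem 6.2 shows that no constant step Δ≤1 can do this. On any one ensemble they are not needed. A small constant step reaches the same bottom edge at rate 1/k. This order cannot be improved in general: in the four-point example k·top_k is an integer, so top_k−φ\*≥1/(5k) unless 5 divides k.

The threshold N^{-3N} is a worst case and is far too small to use. The proof of Theorem 4.4 needs only parts i) and ii) of Lemma 4.2, and a particular ensemble may satisfy these with a much larger λ. All the results concern edges on the training set. They make no claim about generalization error.

We have not determined the constant in the exponent, which lies between 1/65 and 3. We also do not know whether a step of size N^{-O(N)} suffices when selection is merely adequate, or whether shrinkage ever has to be that small.

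## References

Alon, N. and Vu, V. [1997] Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, Journal of Combinatorial Theory A 79, pp. 133-160.

Block, H. and Levin, S. [1970] On the boundedness of an iterative procedure for solving a system of linear inequalities, Proceedings of the American Mathematical Society 26, pp. 229-235.

Breiman, L. [1997] Arcing the edge, Technical Report 486, Statistics Department, University of California, Berkeley.

Freund, R., Grigas, P. and Mazumder, R. [2013] AdaBoost and forward stagewise regression are first-order convex optimization methods, arXiv:1307.1192.

Freund, Y. and Schapire, R. [1999] Adaptive game playing using multiplicative weights, Games and Economic Behavior 29, pp. 79-103.

Gelfand, A., Chen, Y., van der Maaten, L. and Welling, M. [2010] On herding and the perceptron cycling theorem, Advances in Neural Information Processing Systems 23.

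Håstad, J. [1994] On the size of weights for threshold gates, SIAM Journal on Discrete Mathematics 7, pp. 484-492.

Hoffman, A. [1952] On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49, pp. 263-265.

Nemirovski, A. [2004] Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM Journal on Optimization 15, pp. 229-251.

Rätsch, G. and Warmuth, M. [2005] Efficient margin maximizing with boosting, Journal of Machine Learning Research 6, pp. 2131-2152.

Rosset, S., Zhu, J. and Hastie, T. [2004] Boosting as a regularized path to a maximum margin classifier, Journal of Machine Learning Research 5, pp. 941-973.

Rudin, C., Daubechies, I. and Schapire, R. [2004] The dynamics of AdaBoost: cyclic behavior and convergence of margins, Journal of Machine Learning Research 5, pp. 1557-1595.

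Telgarsky, M. [2013] Margins, shrinkage, and boosting, arXiv:1303.4172.

Zhang, T. and Yu, B. [2005] Boosting with early stopping: convergence and consistency, Annals of Statistics 33, pp. 1538-1579.
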